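# Sharp regularity conditions for normality in stochastic optimal control problems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much regularity is needed for the stochastic inward pointing condition of Frankowska, Zhang and Zhang to yield normal necessary conditions under constraints in expectation. Suppose, in addition to their standing assumptions, that the Hessians of the constraint functions have a concave modulus of continuity $\omega$, and that the diffusion coefficient along the minimizer belongs to $L^p$, $2<p<\infty$. Then inward pointing implies normality for all such problems, in all dimensions, if and only if $\int_0^1 r\,\omega(r)^{2-p}dr=\infty$. The counterexamples are martingales ending on a fractal curve. For bounded diffusion coefficients, $C^2$ constraints suffice and $C^{1,1}$ constraints do not. For $p<4$, normality can fail even with $C^\infty$ data.

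**Key words:** Stochastic optimal control, state constraints, normality, inward pointing condition, modulus of continuity.

**AMS subject classifications:** Primary 93E20; Secondary 49K45, 60G44.

## 1. Introduction

Fix $T>0$ and a $d$-dimensional Wiener process $W$ on a complete probability space $(\Omega,\mathcal F,P)$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. Given a nonempty set $K_0\subset\mathbb R^n$ and a nonempty closed set $U\subset\mathbb R^m$, consider the system
$$
dx(t)=b(t,x(t),u(t))dt+\sum_{j=1}^d\sigma^j(t,x(t),u(t))dW^j(t),\qquad x(0)\in K_0, \tag{1.1}
$$
with adapted, square integrable, $U$-valued controls. The problem is to minimize $\mathbb E\,\phi(x(T))$ subject to
$$
\mathbb E\,g(x(t))\le0\quad(0\le t\le T),\qquad \mathbb E\,\varphi^\ell(x(T))\le0\quad(\ell=1,\dots,k). \tag{1.2}
$$
A pair satisfying (1.1)–(1.2) is admissible. Local minimality refers to the Euclidean distance between initial states and the $L^2$ distance between controls. Along a reference pair $(\bar x,\bar u)$ we write $b[t]=b(t,\bar x(t),\bar u(t))$, and likewise for $\sigma$ and for derivatives.

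Frankowska, Zhang and Zhang [10] obtained first and second order necessary conditions for this problem. These conditions involve the cost only when they are *normal*, that is, when the cost multiplier is nonzero. To secure normality, they introduced a stochastic inward pointing condition. Put
$$
a(t):=b_u[t]^\top g_x(\bar x(t))+\sum_{j=1}^d\sigma^j_u[t]^\top g_{xx}(\bar x(t))\sigma^j[t], \tag{1.3}
$$
and let $\Phi(t)$ be a convex cone tangent to $U$ at $\bar u(t)$. Their condition asks for a $\rho>0$ such that
$$
\min\{\langle a(t),v\rangle : v\in\Phi(t),\ |v|\le1\}\le-\rho\quad\text{a.s.} \tag{1.4}
$$
at almost every time when the constraint is nearly active. There is an analogous requirement for the final constraints.

Although (1.4) involves only two derivatives of $g$, Theorems 5.1 and 5.2 of [10] assume much more. They require $g\in C^3$, and they require $g_x$, $g_{xx}b$, $g_{xx}\sigma$ and $g_{xxx}\sigma\sigma^\top$ to be essentially bounded along $(\bar x,\bar u)$. This excludes even a second moment constraint on a Gaussian state. One might expect these hypotheses to be removable by approximation.

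We show that they cannot simply be removed, and we find the exact balance between the smoothness of the constraints and the integrability of the diffusion. Under the standing assumptions recalled in Section 2, let the Hessians of the constraint functions have a concave modulus of continuity $\omega$, and let $\sigma[\cdot]\in L^p([0,T]\times\Omega)$, $2<p<\infty$. Then inward pointing implies normality for all such problems if and only if
$$
\int_0^1\frac{r\,dr}{\omega(r)^{p-2}}=\infty. \tag{1.5}
$$
For $\alpha$-Hölder Hessians, (1.5) reads $p\ge2+2/\alpha$. We also settle the two ends of the scale.

- If $\sigma[\cdot]$ is bounded, $C^2$ constraints suffice. Constraints of class $C^{1,1}$ do not, even if they are smooth near $\bar x(t)$ for every $t<T$.
- Lipschitz Hessians suffice for $p=4$. Infinite differentiability with bounded derivatives does not suffice for any $p<4$.

All our counterexamples use the system $dX=u\,dW$ together with a clock variable. They satisfy (1.4) with a fixed $\rho$ at every $t<T$, and they have a global minimizer with no normal multiplier. Their state dimension is $51$, or $11$ in the smooth case. We make no claim of necessity in smaller dimensions or for uniformly elliptic noise.

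For deterministic systems, normality under inward pointing conditions is well developed; see [3, 6, 7, 9]. Among later stochastic works, Frankowska and Lü [8] treat evolution equations, and their conditions for normality include a unique continuation property. Hu, Tang and Xu [11] prove a maximum principle under expected path constraints. Daudin [4] obtains regular multipliers from a mean square transversality condition, for drift control with additive noise. To our knowledge, neither (1.5) nor a failure of normality under (1.4) was known. Both are due to the control in the diffusion (see Theorem 3.1(iv)).

Several of our tools come from elsewhere. Testing a multiplier just before the end of its support is familiar from deterministic normality proofs such as [7]. We combine this with F. Riesz's rising sun argument. Our curve is a trigonometric version of Assouad's snowflake embedding [1], and it is turned into a martingale by the heat semigroup, as in [2]. Planar martingales moving on expanding circles, used in Section 5, appear in [5].

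Section 2 fixes the setting. Section 3 proves that (1.5) is sufficient, and Section 4 that it is necessary. Section 5 treats smooth constraints.

## 2. Preliminaries

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and measure Hessians in the operator norm. We identify $\mathbb C^N$ with $\mathbb R^{2N}$ and use the real inner product. The letters $c,C$ denote positive constants that may change from line to line.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega>0$ elsewhere. It satisfies
$$
\min\{1,\lambda\}\,\omega(r)\le\omega(\lambda r)\le\max\{1,\lambda\}\,\omega(r),\qquad \lambda,r\ge0. \tag{2.1}
$$
We write $g\in C^{2,\omega}$ if $g\in C^2$ and $|g_{xx}(x)-g_{xx}(x')|\le\omega(|x-x'|)$ for all $x,x'$.

The following are the standing assumptions (A1)–(A2) of [10]. They are in force throughout.

**(H1)** *The maps $b,\sigma$ are measurable, adapted and differentiable in $(x,u)$. Their derivatives are bounded by a constant $L$ and uniformly continuous in $(x,u)$. The processes $b(\cdot,0,0)$ and $\sigma(\cdot,0,0)$ belong to $L^2([0,T]\times\Omega)$.*

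**(H2)** *The deterministic functions $g,\varphi^\ell$ and the $\mathcal F_T$-measurable function $\phi$ have $L$-Lipschitz gradients. Moreover, $\phi(0)\in L^1(\Omega)$, $\phi_x(0)\in L^2(\Omega)$, and $g<0$ on $K_0$.*

Fix an admissible pair $(\bar x,\bar u)$. The adjacent cone to a set $K$ at $x$ consists of the vectors $v$ with $\operatorname{dist}(x+\epsilon v,K)=o(\epsilon)$ as $\epsilon\downarrow0$. Let $\Phi$ be a measurable adapted process of nonempty closed convex subcones of the adjacent cones to $U$ at $\bar u(t)$. Let $\mathcal T_\Phi$ be the set of its adapted square integrable selections. Fix also a nonempty closed convex subcone $\mathcal T_0$ of the adjacent cone to $K_0$ at $\bar x(0)$.

Denote by $\mathcal G\subset\mathcal X:=L^2_{\mathbb F}(\Omega;C([0,T];\mathbb R^n))$ the convex cone of solutions to
$$
dy=(b_x[t]y+b_u[t]v)dt+\sum_{j=1}^d(\sigma_x^j[t]y+\sigma_u^j[t]v)dW^j,\qquad y(0)\in\mathcal T_0,\quad v\in\mathcal T_\Phi. \tag{2.2}
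$$
Set $g^0=g$ and $I_0=\{t:\mathbb E\,g(\bar x(t))=0\}$. For $\ell\ge1$, set $g^\ell=\varphi^\ell$, and let $I_\ell=\{T\}$ if $\mathbb E\,\varphi^\ell(\bar x(T))=0$ and $I_\ell=\emptyset$ otherwise. All these sets are compact subsets of $(0,T]$. For $y\in\mathcal X$, the functions
$$
\Lambda_\ell y(t):=\mathbb E\langle g^\ell_x(\bar x(t)),y(t)\rangle
$$
are continuous in $t$.

**Definition 2.1.** *The pair $(\bar x,\bar u)$ is* qualified *if some $y\in\mathcal G$ satisfies $\Lambda_\ell y<0$ on $I_\ell$ for every $\ell=0,\dots,k$.*

*A* multiplier *is a nonzero tuple $(\lambda_0,\dots,\lambda_k,\psi)\in[0,\infty)^{k+1}\times\mathcal X^*$ such that $\lambda_\ell=0$ for inactive final constraints, $\psi\le0$ on the open cone $\mathcal Q=\{y\in\mathcal X:\Lambda_0y<0\text{ on }I_0\}$, and*
$$
\lambda_0\mathbb E\langle\phi_x(\bar x(T)),y(T)\rangle+\sum_{\ell=1}^k\lambda_\ell\Lambda_\ell y(T)+\psi(y)\ge0,\qquad\forall\,y\in\mathcal G. \tag{2.3}
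$$
*It is* normal *if $\lambda_0>0$.*

Qualification is the property $\mathcal G^{(1)}\cap\mathcal Q^{(1)}\cap\mathcal E^{(1)}\ne\emptyset$ of [10]. By the duality relations in [10, Lemma 2.8 and (3.19)], inequality (2.3) is equivalent to the weak maximum principle (3.12) there.

**Lemma 2.1.** *A qualified local minimizer has a normal multiplier, and all its multipliers are normal.*

*Proof.* The first assertion is contained in [10, Theorem 3.1]. Suppose $\lambda_0=0$, and test (2.3) with the process $y$ from the definition of qualification. Every term is nonpositive, so every term vanishes. Thus all $\lambda_\ell$ are zero, and $\psi$ has a local maximum at $y$. Hence $\psi=0$, a contradiction. □

We shall also use the regularized distance.

**Lemma 2.2** ([12, Chapter VI, Theorem 2]). *For each nonempty closed set $F\subset\mathbb R^N$ there is a function $\delta$, smooth outside $F$, such that $c\operatorname{dist}(\cdot,F)\le\delta\le C\operatorname{dist}(\cdot,F)$ and $|D^\nu\delta|\le C_\nu\operatorname{dist}(\cdot,F)^{1-\nu}$ outside $F$, for every $\nu\ge1$.*

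## 3. Sufficient conditions for normality

In this section all the $g^\ell$ are of class $C^2$, and $a^\ell$ is defined by (1.3) with $g^\ell$ in place of $g$. Inward pointing is needed only in the mean.

**(H3)** *For each $\tau\in\bigcup_\ell I_\ell$ there exist $\rho>0$, $h_0\in(0,\tau)$ and $v\in\mathcal T_\Phi$ with $|v|\le1$ such that, whenever $\tau\in I_\ell$,*
$$
\mathbb E\langle a^\ell(t),v(t)\rangle\le-\rho\qquad\text{for a.e. }t\in(\tau-h_0,\tau).
$$

By measurable selection, the inward pointing conditions (A5) and (A7) of [10] imply (H3).

**Theorem 3.1.** *Let (H1)–(H3) hold. Then $(\bar x,\bar u)$ is qualified in each of the following cases.*

(i) *$\sigma[\cdot]\in L^p(0,T;L^q(\Omega))$ for some $p,q\in(2,\infty)$, and all the $g^\ell$ belong to $C^{2,\omega}$ for a modulus satisfying (1.5).*

(ii) *$\sigma[\cdot]\in L^\infty(0,T;L^q(\Omega))$ for some $q\in(2,\infty)$.*

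(iii) *Each $g^\ell$ is $C^3$, and $\sum_jg^\ell_{xxx}(\bar x)(\sigma^j[\cdot],\sigma^j[\cdot])$ is square integrable on $J_\ell\times\Omega$ for some neighborhood $J_\ell$ of $I_\ell$ in $[0,T]$.*

(iv) *$\sigma_u[\cdot]=0$.*

**Remark 3.1.** Case (iii) contains [10, Theorems 5.1 and 5.2] and covers all quadratic constraints. The second order theory in [10, Section 4] assumes Lipschitz Hessians and $\bar u\in L^4$. If $b(\cdot,0,0)$ and $\sigma(\cdot,0,0)$ also belong to $L^4$, then $\sigma[\cdot]\in L^4$, and case (i) applies. In that setting, therefore, the hypotheses (A4) and (A6) of [10] can be dropped.

The proof rests on a short time expansion. Fix $\tau$ and $v$ as in (H3). For $s<\tau$, let $y^s\in\mathcal G$ solve (2.2) with initial value $0$ and control $v\mathbf 1_{[s,T]}$. For $s<t\le\tau$, define
$$
\mathcal R_\ell(s,t):=\Lambda_\ell y^s(t)-\mathbb E\int_s^t\langle a^\ell(\theta),v(\theta)\rangle d\theta .
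$$
In cases (i) and (ii), put
$$
S(\theta):=1+\|\sigma[\theta]\|_q,\qquad r(s,t):=\Big(\int_s^tS(\theta)^2d\theta\Big)^{1/2}.
$$

**Lemma 3.1.** *Let $\tau\in I_\ell$. In cases (ii)–(iv), $\mathcal R_\ell(s,t)=o(t-s)$. In case (i), there is a constant $K>0$ such that*
$$
|\mathcal R_\ell(s,t)|\le K\sqrt{t-s}\;r(s,t)\,\omega(r(s,t))+o(t-s). \tag{3.1}
$$
*Here $o(t-s)/(t-s)\to0$ as $s\uparrow\tau$, uniformly in $t\in(s,\tau]$.*

*Proof.* We drop the index $\ell$ and write $y=y^s$, $h=t-s$, $r=r(s,t)$. Set
$$
\varepsilon^2=\mathbb E\int_s^t\big(1+|b[\theta]|^2+|\sigma[\theta]|^2\big)d\theta,\qquad M(\theta)=\int_s^\theta\sigma[\cdot]\,dW,\qquad B=\int_s^t|b[\theta]|d\theta,
$$
and $M^*=\sup_{[s,t]}|M|$. Then $\sqrt h\le\varepsilon$, and $\varepsilon\to0$ uniformly as $s\uparrow\tau$. For $\theta\in[s,t]$ and every finite $\nu\ge2$, standard estimates give
$$
\|B\|_2\le\sqrt h\,\varepsilon,\qquad \|M^*\|_2+\|\bar x(\theta)-\bar x(s)\|_2\le C\varepsilon,\qquad \|y(\theta)\|_\nu\le C_\nu\sqrt h. \tag{3.2}
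$$
The last bound holds because $v$ and the coefficients of (2.2) are bounded. Since $g_x(\bar x(s))$ is $\mathcal F_s$-measurable,
$$
\begin{aligned}
\mathbb E\langle g_x(\bar x(s)),y(t)\rangle&=\mathbb E\int_s^t\langle g_x(\bar x(s)),b_xy+b_uv\rangle d\theta\\
&=\mathbb E\int_s^t\langle g_x(\bar x(\theta)),b_uv\rangle d\theta+O(h\varepsilon).
\end{aligned} \tag{3.3}
$$

*Cases (i) and (ii).* Let $A=g_{xx}(\bar x(s))$ and
$$
\Delta=\sup\{|g_{xx}(x)-A| : |x-\bar x(s)|\le M^*+B\}.
$$
Itô's product rule and (3.2) give
$$
\begin{aligned}
\mathbb E\langle AM(t),y(t)\rangle&=\mathbb E\int_s^t\Big(\langle AM,b_xy+b_uv\rangle+\sum_j\langle A\sigma^j,\sigma^j_xy+\sigma^j_uv\rangle\Big)d\theta\\
&=\mathbb E\int_s^t\sum_j\langle g_{xx}(\bar x(\theta))\sigma^j,\sigma^j_uv\rangle d\theta+O\big(h\varepsilon+\sqrt h\,r\|\Delta\|_2\big).
\end{aligned} \tag{3.4}
$$
Here we used $\int_s^t\|\sigma[\theta]\|_2d\theta\le\sqrt h\min\{\varepsilon,r\}$. Passing through the point $\bar x(s)+M(t)$, we also get
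$$
|g_x(\bar x(t))-g_x(\bar x(s))-AM(t)|\le LB+\Delta M^*. \tag{3.5}
$$
The Burkholder–Davis–Gundy and Minkowski inequalities give $\|M^*\|_q\le Cr$. Multiply (3.5) by $|y(t)|$ and apply Hölder's inequality with $\frac12+\frac1q+\frac1\nu=1$. Together with (3.3) and (3.4), this yields
$$
|\mathcal R(s,t)|\le Ch\varepsilon+C\sqrt h\,r\,\|\Delta\|_2. \tag{3.6}
$$

In case (i), (2.1) gives $\Delta\le\omega(r)\big(1+(M^*+B)/r\big)$. Hence $r\|\Delta\|_2\le Cr\omega(r)+\omega(r)\sqrt h\,\varepsilon$, and (3.1) follows.

In case (ii), $r\le C\sqrt h$ and $\Delta\le2L$. By (3.2) and the uniform continuity of $g_{xx}$ on balls, $\Delta\to0$ in probability, uniformly in $t$. Thus $\|\Delta\|_2\to0$, and (3.6) is $o(h)$.

*Case (iii).* Apply Itô's formula to $g_x(\bar x)$, and then the product rule. This gives $\mathcal R(s,t)=\mathbb E\int_s^t\langle f,y\rangle d\theta$, where
$$
f=g_{xx}b+\tfrac12\sum_jg_{xxx}(\sigma^j,\sigma^j)+b_x^\top g_x+\sum_j(\sigma^j_x)^\top g_{xx}\sigma^j
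$$
is square integrable near $\tau$. Hence $|\mathcal R(s,t)|\le Ch\|f\|_{L^2((s,\tau)\times\Omega)}=o(h)$.

*Case (iv).* Now $\|y(t)\|_2\le Ch$. Replacing $\bar x(s)$ by $\bar x(t)$ on the left of (3.3) therefore costs only $O(h\varepsilon)$. □

*Proof of Theorem 3.1.* The argument has three steps.

**Step 1.** In case (i), write $r_h=r(\tau-h,\tau)$. We claim that
$$
\liminf_{h\downarrow0}\frac{r_h\,\omega(r_h)}{\sqrt h}=0. \tag{3.7}
$$
Otherwise $h\le Cr_h^2\omega(r_h)^2$ for all small $h$. For large $j$, define $h_j$ by $r_{h_j}=2^{-j}$, and let $E_j=(\tau-h_j,\tau-h_{j+1})$. By Hölder's inequality,
$$
\tfrac34\,4^{-j}=\int_{E_j}S^2\le\Big(\int_{E_j}S^p\Big)^{2/p}h_j^{1-2/p}.
$$
Consequently,
$$
\int_{E_j}S^p\ge c\,4^{-j}\omega(2^{-j})^{2-p}\ge c\int_{2^{-j}}^{2^{1-j}}r\,\omega(r)^{2-p}dr .
$$
The intervals $E_j$ are disjoint and $S\in L^p(0,T)$. Summing over $j$ contradicts (1.5).

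**Step 2.** We show that there are times $s<\tau$, arbitrarily close to $\tau$, such that
$$
\Lambda_\ell y^s(t)<0\qquad\text{for all }t\in(s,\tau]\text{ and all }\ell\text{ with }\tau\in I_\ell. \tag{3.8}
$$
In cases (ii)–(iv), this follows at once from (H3) and Lemma 3.1.

In case (i), take $K$ common to all these $\ell$. By (3.7), there are arbitrarily small $h<h_0$ with $Kr_h\omega(r_h)<\frac\rho2\sqrt h$. We may assume that the last term of (3.1) is at most $\frac\rho4(t-s)$ for $s\ge\tau-h$. The continuous function
$$
\Psi(t)=K^2\omega(r_h)^2\int_{\tau-h}^tS^2-\frac{\rho^2}4(t-\tau+h)
$$
satisfies $\Psi(\tau)<0=\Psi(\tau-h)$. It therefore attains its maximum over $[\tau-h,\tau]$ at some $s<\tau$. For $t\in(s,\tau]$, the inequality $\Psi(t)\le\Psi(s)$ gives
$$
K\,r(s,t)\,\omega(r(s,t))\le K\,r(s,t)\,\omega(r_h)\le\tfrac\rho2\sqrt{t-s}.
$$
By (H3) and (3.1), $\Lambda_\ell y^s(t)\le-\frac\rho4(t-s)$. This proves (3.8).

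**Step 3.** Suppose the pair is not qualified. In $\prod_\ell C(I_\ell)$, separate the convex cone $\{(\Lambda_\ell y)_\ell:y\in\mathcal G\}$ from the open cone of strictly negative functions. We obtain finite nonnegative measures $\mu_\ell$ on $I_\ell$, not all zero, with
$$
\sum_\ell\int\Lambda_\ell y\,d\mu_\ell\ge0,\qquad\forall\,y\in\mathcal G. \tag{3.9}
$$
Let $\tau$ be the largest point in the union of their supports. Choose $s$ as in Step 2, so close to $\tau$ that $I_\ell\cap[s,\tau]=\emptyset$ whenever $\tau\notin I_\ell$. The process $y^s$ vanishes on $[0,s]$. The measures have positive total mass on $(s,\tau]$ and none beyond $\tau$. Thus (3.8) contradicts (3.9). □

## 4. Necessity of the integral condition

From now on $d=1$, $k=0$, $U=\Phi=\mathbb R^m$ and $x=(X,z)\in\mathbb R^m\times\mathbb R$. We consider problems of the form
$$
dX=u\,dW,\quad dz=dt,\quad K_0=\{(X_0,-T)\},\quad g(x)=G(X)+\gamma z,\quad \phi=\phi(X), \tag{4.1}
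$$
with $\gamma>0$ and deterministic $G,\phi$. Then (H1) holds, $|\sigma[t]|=|\bar u(t)|$, and
$$
a(t)=G_{XX}(\bar X(t))\,\bar u(t).
$$
Condition (1.4) becomes $|a(t)|\ge\rho$. Let $V(\epsilon)$ be the infimum of the cost under the relaxed constraint $\max_t\mathbb E\,g(x(t))\le\epsilon$.

**Definition 4.1.** *A* counterexample *is a problem (4.1) satisfying (H2), together with a global minimizer $(\bar x,\bar u)$, such that:*

(a) *for some $\rho>0$, almost surely and for all $t<T$, the function $G$ is $C^\infty$ near $\bar X(t)$ and $|a(t)|\ge\rho$;*

(b) *there is no normal multiplier;*

(c) *no control achieves $\mathbb E\,g(x(T))<0$, and $V(\epsilon)\le V(0)-c\sqrt\epsilon$ for small $\epsilon>0$.*

Property (c) shows that the failure does not depend on how multipliers are defined.

**Theorem 4.1.** (i) *For every modulus $\omega$ there is a counterexample with $m=50$, $g\in C^{2,\omega}$ and $|\bar u(t)|\le\bar S(t)$. Here $\bar S$ is deterministic and belongs to $L^p(0,T)$ for every $p\in(2,\infty)$ for which (1.5) fails.*

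(ii) *There is a counterexample with $m=50$, $g\in C^{1,1}$ and $\bar u$ bounded.*

Together with Theorem 3.1 and Lemma 2.1, this gives our main result.

**Corollary 4.1.** *Let $\omega$ be a modulus and $2<p<\infty$. Then (1.5) is equivalent to the following statement. For every problem satisfying (H1)–(H2), in any dimensions, with constraint functions in $C^{2,\omega}$, every local minimizer satisfying (H3) and $\sigma[\cdot]\in L^p([0,T]\times\Omega)$ has a normal multiplier.*

*The equivalence remains true if (H3) is replaced by the almost sure conditions (A5) and (A7) of [10].*

The proof of Theorem 4.1 uses two lemmas. The first reduces (b) and (c) to properties of a single martingale.

**Lemma 4.1.** *Let $G\ge0$ and $\phi$ have $L$-Lipschitz gradients, with $\phi=0$ on $\{G=0\}$. Let $\bar X=X_0+\int_0^\cdot\bar u\,dW$ be a square integrable martingale such that, for some $C_0>0$,*
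$$
G(\bar X(t))\le C_0(T-t)\quad(0\le t\le T),\qquad \phi_X(\bar X(T))\text{ is not a.s. constant}. \tag{4.2}
$$
*Take $\gamma=2C_0$. Then (H2) holds, $(\bar x,\bar u)$ is a global minimizer, and (b) and (c) hold.*

*Proof.* We have $g(\bar x(t))\le-C_0(T-t)$ and $g(\bar x(T))=0$. So (H2) holds, the pair is admissible, and $I_0=\{T\}$.

Every control gives $g(x(T))=G(X(T))\ge0$, which is the first part of (c). Admissibility thus forces $G(X(T))=0$ a.s. Hence every admissible pair has cost $0$, and $(\bar x,\bar u)$ is optimal.

Put $\Xi=\phi_X(\bar X(T))$ and $c_0=\mathbb E|\Xi-\mathbb E\,\Xi|^2>0$. By martingale representation,
$$
Y(t):=\mathbb E\,\Xi-\mathbb E[\Xi\mid\mathcal F_t]=\int_0^tv\,dW
$$
for some $v\in\mathcal T_\Phi$. Thus $(Y,0)\in\mathcal G$ and $\mathbb E\langle\Xi,Y(T)\rangle=-c_0$.

Since $\bar X(T)$ minimizes $G$, we have $g_x(\bar x(T))=(0,\gamma)$. Therefore $\mathcal Q$ is an open half-space whose boundary contains $\pm(Y,0)$. Any multiplier has $\psi(Y,0)=0$, and (2.3) gives $-\lambda_0c_0\ge0$. This proves (b).

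Finally, for all vectors $X,H$,
$$
G(X+H)\le G(X+H)+G(X-H)\le2G(X)+L|H|^2 .
$$
The control $\bar u+\lambda v$ therefore gives $\mathbb E\,g(x(t))\le Lc_0\lambda^2$ for all $t$. Its cost is at most $-c_0\lambda+\frac12Lc_0\lambda^2$. Taking $\lambda=(\epsilon/(Lc_0))^{1/2}$ completes the proof of (c). □

**Remark 4.1.** The minimizer can be made unique by adding to $\phi$ the random term $|X-\bar X(T)|^2$, which (H2) permits. One can also let $X(0)$ range over a small ball around $X_0$, so that $\mathcal T_0$ may be taken nontrivial, as [10, Theorem 5.1] requires. Neither change affects (a)–(c).

The second lemma provides a curve whose heat regularizations stay at a prescribed distance from it. Let $\mathbf e_0,\dots,\mathbf e_4$ be the standard basis of $\mathbb C^5$. For $0\le r\le1$ and $\theta\in\mathbb R$, define
$$
\Gamma_r(\theta)=\sum_{j\ge0}2^{-j}w_j(r)\,e^{i4^j\theta}\,\mathbf e_{j\bmod5},\qquad w_j(r)=\exp\big(-\tfrac12(2^jr)^4\big).
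$$
The set $F=\Gamma_0(\mathbb R)$ is compact in $\mathbb C^5=\mathbb R^{10}$.

**Lemma 4.2.** *For $0<r\le1$ and all $\theta$,*
$$
\frac r{27}\le\operatorname{dist}(\Gamma_r(\theta),F)\le Cr,\qquad \frac1{4r}\le|\partial_\theta\Gamma_r(\theta)|\le\frac Cr .
$$

*Proof.* The upper bounds follow from $\sum_j2^{-j}\min\{1,(2^jr)^4\}\le Cr$ and $\sum_j2^jw_j(r)\le C/r$.

For the lower bound on the derivative, choose $J\ge0$ with $\frac12<2^Jr\le1$. The coordinate of $\partial_\theta\Gamma_r$ with index $J\bmod5$ has absolute value at least
$$
2^J\Big(e^{-1/2}-\sum_{\nu\ge1}32^{-\nu}-\sum_{\nu\ge1}32^\nu\exp(-32^{4\nu-1})\Big)\ge2^{J-1}\ge\frac1{4r}.
$$

For the lower bound on the distance, consider a point $\Gamma_0(\theta')$. By periodicity we may assume that $\eta=\theta-\theta'$ lies in $[-\pi,\pi]$. Put $R=\max\{r,|\eta|^{1/2}\}<2$, and now choose $J\ge0$ with $1<2^JR\le2$. The $j$-th term of $\Gamma_r(\theta)-\Gamma_0(\theta')$ has norm $2^{-j}d_j$, where
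$$
d_j=|w_j(r)e^{i4^j\eta}-1|\le\min\big\{2,\ \tfrac12(2^jR)^4+(2^jR)^2\big\}.
$$
If $R=r$, then $d_J\ge1-e^{-1/2}>\frac13$. Otherwise $1<4^J|\eta|\le4$, so $d_J\ge\sin1>\frac13$. For $\nu\ge1$ we have $d_{J+5\nu}\le2$, and $d_{J-5\nu}\le6\cdot32^{-2\nu}$ whenever $J\ge5\nu$. Looking only at the coordinate with index $J\bmod5$, we find
$$
|\Gamma_r(\theta)-\Gamma_0(\theta')|\ge2^{-J}\Big(\frac13-8\sum_{\nu\ge1}32^{-\nu}\Big)=\frac7{93}\,2^{-J}\ge\frac r{27}.\qquad\square
$$

*Proof of Theorem 4.1.* For part (ii), take $\omega=\mathbf 1_{(0,\infty)}$, which also satisfies (2.1). Both parts then follow from one construction.

**Step 1: the martingale.** Define a decreasing function $r:[0,T]\to[0,1]$ by
$$
T-t=\kappa\int_0^{r(t)}s\,\omega(s)^2ds,
$$
where $\kappa>0$ is chosen so that $r(0)=1$. Then $r'=-1/(\kappa r\omega(r)^2)$ on $[0,T)$. By (2.1),
$$
r(t)^2\omega(r(t))^2\le\frac4\kappa(T-t). \tag{4.3}
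$$
Set
$$
\vartheta(t)=\frac{2r(t)}{\sqrt\kappa\,\omega(r(t))},\qquad \Theta(t)=\int_0^t\vartheta\,dW .
$$
Since $\vartheta^2=-(r^4)'$, the increment $\Theta(T)-\Theta(t)$ is a centered Gaussian variable with variance $r(t)^4$, independent of $\mathcal F_t$. Therefore
$$
N(t):=\mathbb E[\Gamma_0(\Theta(T))\mid\mathcal F_t]=\Gamma_{r(t)}(\Theta(t))
$$
is a bounded continuous martingale with $N(T)\in F$. By Itô's formula, $dN=\Sigma\,dW$ with $\Sigma=\vartheta\,\partial_\theta\Gamma_r(\Theta)$.

Let $\delta$ be the regularized distance to $F$, multiplied by a sufficiently small constant. Lemma 4.2 gives, for all $t<T$,
$$
c\,r(t)\le\delta(N(t))\le r(t),\qquad \frac c{\omega(r(t))}\le|\Sigma(t)|\le\frac C{\omega(r(t))}=:\bar S(t). \tag{4.4}
$$
A change of variables yields
$$
\int_0^T\bar S(t)^pdt=C^p\kappa\int_0^1r\,\omega(r)^{2-p}dr .
$$
So $\bar S$ has the integrability claimed in (i). In part (ii), it is constant.

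Write $X=(\xi,\zeta)$, where $\xi\in\mathbb R^{10}$ and $\zeta=(\zeta_0,\zeta_1)\in\mathbb C^{10}\times\mathbb C^{10}$. Thus $m=50$. Our reference process is
$$
\bar X=(N,0),\qquad \bar u=(\Sigma,0).
$$

**Step 2: the constraint.** Let $E(\xi)=(e^{i\xi_1},\dots,e^{i\xi_{10}})$. Then $|E|^2=10$ and $|DE(\xi)\eta|=|\eta|$ for all $\eta\in\mathbb R^{10}$.

Choose smooth functions $\alpha$ on $\mathbb R$ and $\beta$ on $\mathbb C^{20}$, with values in $[0,1]$. Let $\alpha$ have compact support in $(\frac23,\frac83)$ and equal $1$ on $[1,2]$. Let $\beta$ have compact support and equal $1$ near $0$. Put $\omega_j=\omega(2^{-j})$ and $[j]=j\bmod2$, and define
$$
G_j(\xi,\zeta)=\alpha(2^j\delta(\xi))\,\beta(2^j\zeta)\Big(\big|\zeta_{[j]}+2^{-j}\omega_jE(2^j\xi)\big|^2-|\zeta_{[j]}|^2\Big),
$$
$$
G=2|\zeta|^2+\sum_{j\ge0}G_j .
$$
Each point lies in the support of at most one $G_j$ of each parity. Since $G_j\ge-|\zeta_{[j]}|^2$, it follows that
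$$
G\ge|\zeta|^2. \tag{4.5}
$$
On $\{\xi\notin F\}$ the sum is locally finite, so $G$ is smooth there.

Expanding the square gives
$$
G_j=4^{-j}\omega_j\,\alpha(2^j\delta(\xi))\,\beta(2^j\zeta)\big(2\langle2^j\zeta_{[j]},E(2^j\xi)\rangle+10\,\omega_j\big).
$$
On the support of $G_j$, the distance from $\xi$ to $F$ is comparable to $2^{-j}$. Hence $G_j$ is smooth, and Lemma 2.2 yields
$$
|D^\nu G_j|\le C\,2^{(\nu-2)j}\omega_j,\qquad\nu=0,1,2,3. \tag{4.6}
$$
By (4.6) and the bounded overlap of the supports, the series converges in $C^1$, and its partial sums have uniformly bounded Hessians. Thus $G$ has a Lipschitz gradient.

In part (i), $\omega_j\to0$, so the series also converges in $C^2$. Moreover, by (4.6) and (2.1),
$$
|D^2G_j(X)-D^2G_j(X')|\le C\omega_j\min\{1,2^j|X-X'|\}\le C\omega(|X-X'|).
$$
For given $X,X'$, at most four indices contribute. Hence $G\in C^{2,C\omega}$.

**Step 3: inward pointing.** Fix $t<T$. By (4.4), there is a $j\ge0$ with $1\le2^j\delta(N(t))\le2$. For $\xi$ near $N(t)$, all other terms of the same parity vanish. Therefore
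$$
G_{\zeta_{[j]}}(\xi,0)=2\alpha(2^j\delta(\xi))\,2^{-j}\omega_jE(2^j\xi).
$$
On $[1,2]$ we have $\alpha=1$ and $\alpha'=0$. Differentiating in the direction $\Sigma(t)$, we see that the $\zeta_{[j]}$-component of $a(t)$ equals $2\omega_jDE(2^jN(t))\Sigma(t)$. Also $2^{-j}\ge\delta(N(t))/2\ge c\,r(t)$. By (2.1) and (4.4),
$$
|a(t)|\ge2\omega_j|\Sigma(t)|\ge c\,\omega(r(t))\,|\Sigma(t)|\ge\rho
$$
for a deterministic $\rho>0$ independent of $t$. This proves (a).

**Step 4: the cost.** If $\alpha(2^j\delta(N(t)))\ne0$, then $2^{-j}\le\frac32r(t)$. Hence, by (2.1) and (4.3),
$$
G(\bar X(t))=10\sum_j\alpha(2^j\delta(N(t)))\,4^{-j}\omega_j^2\le Cr(t)^2\omega(r(t))^2\le C_0(T-t).
$$
Take $\phi(X)=\langle\xi,\operatorname{Re}\zeta_0\rangle$. By (4.5), it vanishes on $\{G=0\}$. Its gradient with respect to $\operatorname{Re}\zeta_0$ at $\bar X(T)$ is $N(T)$, which is not constant because $\Sigma\ne0$. Lemma 4.1 now gives optimality, (b) and (c).

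In part (i), we finally multiply $g$ by a small positive constant to obtain $g\in C^{2,\omega}$. This preserves (a)–(c). □

## 5. The case of smooth constraints

Lipschitz Hessians give the threshold $p=4$ in Corollary 4.1. In this section we show that further smoothness does not lower it. The idea is to use the Itô correction of a fixed quadratic map to produce a drift that is not square integrable.

**Theorem 5.1.** *There is a counterexample with $m=10$, $G,\phi\in C_c^\infty(\mathbb R^{10})$ and $|\bar u(t)|\le C(T-t)^{-1/4}$. In particular, $\bar u\in L^p([0,T]\times\Omega)$ for every $p<4$.*

*Proof.* For $t<T$, let
$$
\eta(t)=\exp\Big(i\int_0^t(T-s)^{-1/2}dW(s)\Big),\qquad Z(t)=\sqrt{T-t}\;\eta(t),
$$
and set $Z(T)=0$. By Itô's formula,
$$
dZ=-(T-t)^{-1/2}\eta\,dt+i\eta\,dW .
$$
For $j=1,\dots,4$, put $\beta_j=(T-t)^{-1/2}\max\{0,-\langle\eta,i^j\rangle\}$. The drift of $Z$ then equals $\sum_ji^j\beta_j$. Define
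$$
R_j(t)=\Big(1+\int_0^t\beta_j\,ds\Big)^{1/2},\qquad \bar\xi_j(t)=R_j(t)\exp\Big(i\int_0^t\frac{\sqrt{\beta_j}}{R_j}\,dW\Big),
$$
and $\bar\xi_0=Z-\sum_{j=1}^4i^jR_j^2$. These processes are bounded, since $R_j^2\le1+2\sqrt T$. As $R_j'=\beta_j/(2R_j)$, all the drifts cancel:
$$
d\bar\xi_0=i\eta\,dW,\qquad d\bar\xi_j=i\sqrt{\beta_j}\,\frac{\bar\xi_j}{R_j}\,dW\quad(j=1,\dots,4).
$$
Thus $\bar X=(\bar\xi_0,\dots,\bar\xi_4)$ is a bounded martingale in $\mathbb C^5$. Its integrand $\bar u=(\bar u_0,\dots,\bar u_4)$ satisfies
$$
|\bar u|^2=1+\sum_j\beta_j\le1+\sqrt2\,(T-t)^{-1/2}.
$$

Let $Q(X)=\xi_0+\sum_{j=1}^4i^j|\xi_j|^2$, so that $Q(\bar X)=Z$. Choose a nonnegative $\chi\in C_c^\infty(\mathbb C^5)$ equal to $1$ on an open ball containing the range of $\bar X$. Set
$$
G=\tfrac12\chi|Q|^2,\qquad \phi=\chi\operatorname{Re}Q .
$$
Then $G\ge0$, $G(\bar X(t))=\frac12(T-t)$, and $\phi$ vanishes wherever $G$ does. Moreover, $\phi_{\xi_4}(\bar X(T))=2\bar\xi_4(T)$ has variance $4\,\mathbb E\int_0^T\beta_4\,dt$. This is positive, because the law of $\eta(t)$ has full support on the unit circle for $0<t<T$. Lemma 4.1 gives optimality, (b) and (c).

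It remains to check (a). Near the range of $\bar X$ we have $G_{\xi_0}=Q$. Since $\bar u_j$ is orthogonal to $\bar\xi_j$ for $j\ge1$, the $\xi_0$-component of $a(t)$ is
$$
DQ(\bar X)\bar u=\bar u_0+2\sum_{j=1}^4i^j\langle\bar\xi_j,\bar u_j\rangle=i\eta .
$$
Hence $|a(t)|\ge1$ for all $t<T$. □

**Remark 5.1.** In this example, $|g_{xxx}(\bar x(t))(\sigma[t],\sigma[t])|\le C(T-t)^{-1/2}$. So the exponent $2$ in Theorem 3.1(iii) cannot be lowered either.
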